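# Bounding Extremal Embeddings of Intersection-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding a concept class into an extremal class of comparable VC dimension is a standard route to sample compression. Rubinstein and Rubinstein (2022) stated that every intersection-closed class of VC dimension $d$ embeds into an extremal intersection-closed class of VC dimension at most $11d$. We show that the class they construct has VC dimension at most $2d+1$, which is optimal. However it need not be intersection closed, and no function of $d$ can replace $11d$ in their embedding theorem. We characterise the least VC dimension of an extremal intersection-closed superclass, and bound it by the height $h$ of the class and, in the $n$-cube, by $e\sqrt{dn}$. The height bound is attained whenever $2\le d\le h$. Our main result is that polylogarithmic factors in $n$ do not suffice either: for every $c$ there is a constant $d$ for which VC dimension $\exp((\log\log n)^c)$ can be necessary. VC dimension $2^{\Omega(d)}$ can be necessary already for $n=2^{d^3}$.

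## 1 Introduction

Littlestone and Warmuth (1986) showed that a concept class is learnable if its labelled samples can be recovered from subsamples of bounded size. The sample compression conjecture asks for subsamples of size $O(d)$, where $d$ is the Vapnik-Chervonenkis (VC) dimension. Moran and Yehudayoff (2016) achieved size $2^{O(d)}$, and Cai et al. (2026) recently achieved $O(d^2\log^2d)$.

Size $d$ is known for special families. Floyd and Warmuth (1995) gave labelled schemes for maximum classes, Moran and Warmuth (2016) extended them to extremal classes, and Chalopin et al. (2022) gave unlabelled schemes for maximum classes and for extremal intersection-closed classes. Since schemes pass to subclasses, one would like to embed other classes into these families. Chase et al. (2024) proved that for general classes this can raise the VC dimension exponentially.

Intersection-closed classes have been regarded as a case where embedding succeeds. Theorem 4.4 of Rubinstein and Rubinstein (2022), quoted as such by Chase et al. (2024), asserts that they embed into extremal intersection-closed classes of VC dimension at most $11d$. Unlabelled compression to size $11d$ is deduced from it. That consequence is true: the spanning sets of Helmbold et al. (1990) already give the optimal size $d$. What remains is the cost of the embedding.

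In this paper we first lower $11d$ to the optimal $2d+1$ for the class constructed by Rubinstein and Rubinstein, and observe that this class can fail to be intersection closed. Their embedding theorem is in fact false, even for $d=2$, so its constant cannot be improved. We replace it by an exact characterisation of the least possible VC dimension. This yields embeddings of VC dimension at most $\min(h,e\sqrt{dn})$ for classes of height $h$ in the $n$-cube, and embeddings with no increase for lower semimodular classes. For all $2\le d\le h$, the worst case is exactly $h$.

The classes attaining the height bound live in cubes of tower dimension. One might therefore hope for a bound such as $O(d\log n)$. Our main results, Theorems 6.1 and 6.2, exclude every bound of the form $f(d)(\log n)^{f(d)}$, and give a lower bound of $\exp(\Omega((\log n)^{1/3}))$ when $d$ is about $(\log n)^{1/3}$. We know of no earlier published superlinear lower bound for this embedding problem. A related gap of a factor $3/2$, between the comatching and Leray numbers of set systems, is due to Pohoata et al. (2025). Our constructions borrow tools from abstract polytopes, secure computation and catalytic computation, which we credit where they are used.

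## 2 Preliminaries

A *concept class* is a nonempty family $\mathcal C$ of subsets of a finite domain, usually $[n]=\{1,\dots,n\}$. We identify its *concepts* with vertices of the binary $n$-cube. The *trace* of a concept $A$ on a set $I$ is $A\cap I$.

**Definition 2.1.** A class $\mathcal C$ *shatters* $I$ if every subset of $I$ is a trace on $I$. Its *VC dimension* $\mathrm{VC}(\mathcal C)$ is the largest size of a shattered set. The *cube* through $v$ with *colours* $I$ is $Q(v,I)=\{u:u\triangle v\subseteq I\}$. The class is *extremal* if it contains a cube with colours $I$ for every shattered $I$.

Extremal classes are *shortest-path closed*: any two concepts are joined, inside the class, by a shortest path of the $n$-cube (Bandelt et al., 2006). This is the only fact about extremal classes that we use.

A class is *intersection closed* if $A\cap B\in\mathcal C$ for all $A,B\in\mathcal C$. Write $\mathcal C^\downarrow$ for the family of subsets of concepts. Each $S\in\mathcal C^\downarrow$ then lies in a least concept $\langle S\rangle$. The *height* of $\mathcal C$ is the largest $h$ for which there is a chain of concepts $A_0\subsetneq\dots\subsetneq A_h$. Taking intersections gives the following standard test.

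**Lemma 2.2.** *An intersection-closed class shatters $I$ if and only if $I$ and all the sets $I\setminus\{x\}$, $x\in I$, are traces on $I$.*

**Definition 2.3.** For intersection-closed $\mathcal C$, let $\mathrm{ext}(\mathcal C)$ be the least VC dimension of an extremal intersection-closed class on the same domain that contains $\mathcal C$. Let $\mathrm{ext}(n,d)$ be its maximum over intersection-closed classes of VC dimension at most $d$ on at most $n$ points.

In this notation, Theorems 4.1 and 4.4 of Rubinstein and Rubinstein (2022) together assert that $\mathrm{ext}(n,d)\le 11d$.

## 3 The shortest-path closure operator

Algorithm 1 of Rubinstein and Rubinstein (2022) fixes an arbitrary ordering of the coordinates, say $1,\dots,n$. For all concepts $A\subseteq B$, it adds the path that deletes the elements of $B\setminus A$ in this order. Its output is
$$\mathcal C^*=\{(A\cap[t])\cup(B\setminus[t]) : A,B\in\mathcal C,\ A\subseteq B,\ 0\le t\le n\}.$$
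Their estimate $\mathrm{VC}(\mathcal C^*)\le 11d$ sharpens as follows.

**Theorem 3.1.** *If $\mathcal C$ is intersection closed with VC dimension $d\ge1$, then $\mathrm{VC}(\mathcal C^*)\le 2d+1$. Equality is attained for every $d$.*

*Proof.* Split any $2d+2$ coordinates into the first $d+1$ and the last $d+1$. On each half choose a pattern that is not a trace of $\mathcal C$. A member of $\mathcal C^*$ agrees with a concept of $\mathcal C$ on at least one half, so it cannot display both patterns.

For equality take $n=2d+1$, and let $\mathcal C$ consist of the sets $[a]\cup F$ with $0\le a\le n$ and $|F|\le d-1$. These are the sets with at most $d-1$ elements after their first missing coordinate. So $\mathcal C$ is intersection closed, and it omits the pattern $01\cdots1$ on any $d+1$ coordinates.

Suppose $u\notin\mathcal C$ has $k\geq d$ elements after its first missing coordinate. If $k=2d$ then $u=[n]\setminus\{1\}$, which arises from $A=\emptyset$, $B=[n]$ and $t=1$. Otherwise let $t+1$ be the $d$th of these elements, and take $A=u\cap[t]$ and $B=u\cup[t]$. Hence $\mathcal C^*$ is the whole cube. ∎

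**Remark 3.2.** Let $\mathcal C=\{[a]:0\le a\le n\}$ with $n\ge4$. Then $\mathcal C^*$ contains $[n]$ and every $[n]\setminus\{t\}$, but has VC dimension at most $3$. By Lemma 2.2 it is not intersection closed, contrary to Lemma 4.5 of Rubinstein and Rubinstein (2022). The proof there treats the deleted coordinates as an initial segment of $B$, whereas they are only an initial segment of $B\setminus A$.

## 4 Extremal intersection-closed classes

In this section we characterise $\mathrm{ext}(\mathcal C)$, deduce upper bounds, and show that the bound by height is sharp. The characterisation adapts the correspondence of Koshevoy (1999) between convex geometries and path-independent choice functions.

**Definition 4.1.** A *selector* for an intersection-closed class $\mathcal C$ assigns a subset $\kappa(S)\subseteq S$ to each $S\in\mathcal C^\downarrow$, so that

1. every concept containing $\kappa(S)$ contains $S$; and
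2. $\kappa(S)\cap T\subseteq\kappa(T)$ whenever $T\subseteq S$.

Its *size* is $\max_S|\kappa(S)|$.

**Theorem 4.2.** *The least size of a selector for $\mathcal C$ is $\mathrm{ext}(\mathcal C)$.*

*Proof.* Given a selector $\kappa$, put
$$\mathcal E=\{B\in\mathcal C^\downarrow:\ \kappa(S)\subseteq B\text{ implies }S\subseteq B,\text{ for all }S\in\mathcal C^\downarrow\}.$$
This class is intersection closed and contains $\mathcal C$. Let $B\in\mathcal E$ and $x\in\kappa(B)$. If $\kappa(S)\subseteq B\setminus\{x\}$ then $S\subseteq B$, and condition 2 gives $x\notin S$. So $B\setminus\{x\}\in\mathcal E$. Taking intersections, $Q(B,\kappa(B))\subseteq\mathcal E$.

Now let $\mathcal E$ shatter $I$, and let $B$ be the least member of $\mathcal E$ containing $I$. Minimality gives $\kappa(B)\subseteq I$. If there were $x\in I\setminus\kappa(B)$, a member with trace $I\setminus\{x\}$ would contain $\kappa(B)$ but not $B$, which is impossible. Thus $I=\kappa(B)$. So $\mathcal E$ is extremal, with VC dimension at most the size of $\kappa$.

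Conversely, let $\mathcal E\supseteq\mathcal C$ be extremal and intersection closed. Let $\kappa(S)$ consist of those $x\in S$ for which $S\setminus\{x\}$ is a trace of $\mathcal E$ on $S$. Condition 2 is clear, and $\mathcal E$ shatters $\kappa(S)$ by Lemma 2.2. Suppose $A\in\mathcal C$ does not contain $S$, and let $B$ be the least member of $\mathcal E$ containing $S$. The first step of a shortest path in $\mathcal E$ from $B$ to $A\cap B$ deletes some $x\notin A$. Minimality gives $x\in S$, so $x\in\kappa(S)$. This proves condition 1. ∎

Call $\mathcal C$ *lower semimodular* if, whenever $B$ covers $A$ in the inclusion order and $C\in\mathcal C$, the concept $B\cap C$ covers or equals $A\cap C$. The subgroups of a finite abelian group are an example. In such a class all maximal chains between two given concepts have the same length, by the Jordan–Dedekind theorem (Birkhoff, 1967).

**Theorem 4.3.** *Let $\mathcal C$ be an intersection-closed class in the $n$-cube, with VC dimension $d\ge1$ and height $h$. Then*
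$$\mathrm{ext}(\mathcal C)\le\min\big(h,\ e\sqrt{dn}\big).$$
*If $\mathcal C$ is lower semimodular then $\mathrm{ext}(\mathcal C)=d$.*

*Proof.* Order the domain and put
$$\kappa(S)=\{x\in S: x\notin\langle\{y\in S:y<x\}\rangle\}.$$
These are the mistakes made on $S$ by the closure algorithm (see Helmbold et al., 1990). Condition 1 follows by induction along $S$, and condition 2 from the monotonicity of $\langle\cdot\rangle$. Each selected element strictly enlarges the closure, so the size is at most $h$.

Next choose the order uniformly at random, and put $k=\lceil e\sqrt{dn}\rceil$. If the size is at least $k$, condition 2 gives a $k$-set $T\in\mathcal C^\downarrow$ with $\kappa(T)=T$. Fix $T$ and reveal its order from last to first. When $T'$ remains, its last element $x$ must satisfy $x\notin\langle T'\setminus\{x\}\rangle$. The elements with this property form a shattered set, so there are at most $d$ of them. The probability that some such $T$ exists is therefore at most
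$$\binom nk\frac{d^k}{k!}<\Big(\frac{e^2dn}{k^2}\Big)^k\le1 .$$
So some order gives size at most $k-1$.

Finally let $\mathcal C$ be lower semimodular, and put
$$\kappa(S)=\{\min(S\setminus A): A\text{ is covered by }\langle S\rangle\}.$$
No concept covered by $\langle S\rangle$ contains $\kappa(S)$, which gives condition 1. If $x=\min(S\setminus A)$ lies in $T\subseteq S$, then $\langle T\rangle$ covers $A\cap\langle T\rangle$ and $x=\min(T\setminus A)$. This gives condition 2.

Write $\kappa(S)=\{x_1<\dots<x_k\}$ with $x_i=\min(S\setminus A_i)$. Since $x_i\in A_j$ for $j>i$, the chain $\langle S\rangle\supset A_k\supset A_k\cap A_{k-1}\supset\cdots$ has $k$ strict steps. Intersecting only $k-1$ of the $A_j$ descends through at most $k-1$ covers, so it cannot reach the bottom of this chain. Hence for each $i$ some $y_i\in\langle S\rangle$ lies in every $A_j$ except $A_i$. These $k$ points are shattered, so $k\le d$. ∎

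**Theorem 4.4.** *For all $2\le d\le h$ there is an intersection-closed class $\mathcal C$ of VC dimension $d$ and height $h$ with $\mathrm{ext}(\mathcal C)=h$.*

Taking $d=2$ and $h=23$ refutes the bound $11d$. The proof iterates Danzer's power complex construction (see Duke and Schulte, 2014). Let $\mathcal C$ be intersection closed on $X$, with $\emptyset,X\in\mathcal C$. Define a class on the domain $X'=2^X$ by
$$\mathcal C'=\{\emptyset\}\cup\{Q(v,F):v\in X',\ F\in\mathcal C\}.$$

**Lemma 4.5.** *If $\mathcal C$ has VC dimension $d\ge2$ and height $h$, then $\mathcal C'$ is intersection closed, contains $\emptyset$ and $X'$, and has VC dimension $d$ and height $h+1$. Moreover $\mathrm{ext}(\mathcal C')\ge\mathrm{ext}(\mathcal C)+1$.*

*Proof.* We have $X'=Q(v,X)$. The concepts containing $v$ are the cubes $Q(v,F)$, and $Q(v,F)\cap Q(v,F')=Q(v,F\cap F')$. This gives intersection closure and the height. The traces of these cubes on the neighbours of $v$ form a copy of $\mathcal C$, so $\mathrm{VC}(\mathcal C')\ge d$.

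Suppose $u_1,\dots,u_k$ are shattered, with $k\ge3$. Let $Q_i\in\mathcal C'$, with colours $F_i$, contain all of them except $u_i$. Then $u_i$ differs from all the others at some coordinate $x_i\notin F_i$. For $j\ne i$ the cube $Q_j$ contains $u_i$ and another of the points, so $x_i\in F_j$. By Lemma 2.2, $\mathcal C$ shatters the $k$ distinct coordinates $x_i$. Hence $k\le d$.

Let $\kappa'$ be a selector for $\mathcal C'$. Since $\emptyset\in\mathcal C'$, there is some $v\in\kappa'(X')$. For $S\subseteq X$ put
$$\hat S=\{v\}\cup\{v\triangle\{x\}:x\in S\},\qquad \kappa(S)=\{x\in S:v\triangle\{x\}\in\kappa'(\hat S)\}.$$
Condition 2 passes from $\kappa'$ to $\kappa$. If $\kappa(S)\subseteq F\in\mathcal C$, then $Q(v,F)$ contains $\kappa'(\hat S)$ and hence $\hat S$, so $S\subseteq F$. Thus $\kappa$ is a selector for $\mathcal C$. Condition 2 also gives $v\in\kappa'(\hat S)$, so $|\kappa'(\hat S)|=|\kappa(S)|+1$. Now apply Theorem 4.2. ∎

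*Proof (Theorem 4.4).* Start from the full $d$-cube and apply Lemma 4.5 a total of $h-d$ times. Theorem 4.3 gives the matching upper bound. ∎

## 5 Lower bounds from ladders of subspaces

Theorem 4.4 gives only iterated-logarithmic growth in $n$. We now give a linear-algebraic criterion for much larger lower bounds. In Section 6 we verify it in two situations.

**Definition 5.1.** An *$(m,r,g)$-ladder* over $\mathbb F_q$, where $g\ge1$, consists of subspaces $U_1,\dots,U_m,V_1,\dots,V_m$ of a finite-dimensional space $W$, each of dimension at most $r$, such that
$$\dim(U_i\cap V_j)\ge g\quad\text{if }i<j,\qquad\qquad U_i\cap V_j=0\quad\text{if }i\ge j.$$

**Theorem 5.2.** *Let $m$ exceed a suitable absolute constant, and suppose there is an $(m,r,g)$-ladder over $\mathbb F_q$ with $q\ge m$ and $10\le r\le m^{1/8}$. Then there is an intersection-closed class $\mathcal C$ on $n=q^{96r^2}$ points with*
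$$\mathrm{VC}(\mathcal C)\le10^8\,r/g\qquad\text{and}\qquad\mathrm{ext}(\mathcal C)\ge m^{1/4}/128 .$$

### 5.1 High-level strategy

We build $\mathcal C$ from many overlapping copies of the class of thresholds, which we call lines. A line has points $z_1,\dots,z_m$ and concepts named $a_1,\dots,a_m$, where the concept $a_i$ contains $z_j$ exactly when $j<i$.

In an extremal superclass, a shortest path from each concept to the whole domain orders the points outside that concept. If the path from $a_i$ reaches $z_i$ after all later points of the line, it passes through a set missing only $z_i$ from the line. As in Remark 3.2, many such sets force a large shattered set.

To make this unavoidable, we arrange that a pair $(a_i,z_j)$ with $j\ge i$ says little about whether $j=i$. These pairs are confined to a sparse graph, so that each path has to serve a great many lines. The pairs with $j<i$ are instead uniformly distributed, which keeps the VC dimension small.

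Hiding a pair of inputs behind a shared random linear map is an idea from private simultaneous message protocols (Feige et al., 1994; Ishai and Kushilevitz, 1997). The tensor product below is a form of the key distribution scheme of Blom (1984).

### 5.2 Detailed construction

Put $R=4r$ and let $\Omega$ be the set of linear maps $\mathbb F_q^R\to\mathbb F_q^{6R}$, so that $|\Omega|=n$. Put
$$\Lambda=q^{Rg}=n^\gamma,\qquad\text{where }\gamma=\frac g{6R}.$$
Note that $\Lambda\ge q^{40}\ge m^{40}$. Throughout, $o(\cdot)$ refers to $m\to\infty$.

For $g\le t\le r$, define a *$t$-step* from $x\in\Omega$ as follows. Choose independent uniform linear injections $\iota,\iota':\mathbb F_q^t\to\mathbb F_q^R$, and move to a uniform $y\in\Omega$ with $y\iota'=x\iota$. The transition matrix $K_t$ is symmetric and doubly stochastic. Let $K$ be the average of $K_g,\dots,K_r$, so that $K_t\le rK$ entrywise. Write $K(x,B)=\sum_{y\in B}K(x,y)$.

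Let $\Gamma\subseteq\Omega^2$ be the support of $K$. Every pair in $\Gamma$ satisfies $y\iota'=x\iota$ for some injections of $\mathbb F_q^g$. There are at most $q^{2Rg}$ choices for these, and each imposes $6Rg$ independent linear equations. Hence
$$|\Gamma|\le n^2/\Lambda^4. \tag{1}$$

Two consecutive steps use two injections at their common vertex. Call that vertex *generic* if their images meet only in $0$. This fails with probability at most $q^{2r-R}=q^{-2r}$. Given injections for which the middle vertex is generic, the ends of a two-step walk from a uniform start are independent and uniform. So for $B\subseteq\Omega$ of density $\beta$ and uniform $a\in\Omega$, we have $\mathbb E\,K(a,B)^2\le\beta^2+q^{-2r}$. Since $\mathbb E\,K(a,B)=\beta$, it follows that
$$\mathbb E\,|K(a,B)-\beta|\le q^{-r}. \tag{2}$$

A *line* is a sequence of *names* $a_1,\dots,a_m\in\Omega$ together with a sequence of *points* $z_1,\dots,z_m\in\Omega$. Its *pairs* are the $(a_i,z_j)$. A pair is *inner* if $j<i$.

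**Lemma 5.3.** *There is a random line with the following properties.*

1. *Any three of its points are independent and uniform. So are any three of its names, and so are the two members of any inner pair.*
2. *For $i\le j$, the pair $(a_i,z_j)$ lies in $\Gamma$. Also $\Pr(z_i=z,\,a_i=a)=K(z,a)/n$.*
3. *For $i<j$,*
$$\Pr\big((z_i,a_i,z_j,a_j)=(z,a,z',a')\big)\le\frac{2r}n\,K(z,a)K(a,z')K(z',a').$$

*Proof.* By adding new independent directions, assume that all spaces in the ladder have dimension $r$. Choose distinct $\theta_1,\dots,\theta_m\in\mathbb F_q$ and put $p_i=(1,\theta_i,\theta_i^2)$. Any three of the $p_i$ are linearly independent. In $W\otimes\mathbb F_q^3\otimes\mathbb F_q^3$ consider
$$U_i\otimes p_i\otimes\mathbb F_q^3\qquad\text{and}\qquad V_j\otimes\mathbb F_q^3\otimes p_j .$$
These have dimension $3r$ and meet in $(U_i\cap V_j)\otimes p_i\otimes p_j$.

Choose $t_1,\dots,t_m\in\{g,\dots,r\}$ independently and uniformly. For each $i$ adjoin a new direct summand, containing two $r$-dimensional spaces that meet in dimension $t_i$. Add one of them to the $i$th space of each kind. We obtain spaces $\hat U_i,\hat V_j$ of dimension $R$. Their intersection has dimension $t_i$ if $i=j$, and dimension $\dim(U_i\cap V_j)$ otherwise.

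Let $\phi$ be a uniform linear map from the ambient space to $\mathbb F_q^{6R}$. Let $\sigma_i:\mathbb F_q^R\to\hat U_i$ and $\tau_j:\mathbb F_q^R\to\hat V_j$ be uniform isomorphisms, with all choices independent. Set
$$a_i=\phi\sigma_i,\qquad z_j=\phi\tau_j.$$

Property 1 holds because in each case the sum of the relevant spaces is direct.

For property 2, condition on $t_1,\dots,t_m$ and fix a basis of $\hat U_i\cap\hat V_j$, of size $t$ say. Pulling it back by $\sigma_i$ and $\tau_j$ gives independent uniform injections $\iota,\iota'$. Given these, $(a_i,z_j)$ is uniform subject to $z_j\iota'=a_i\iota$. So the pair is a $t$-step from a uniform start. For $i=j$, average over $t_i$.

For property 3, again condition on $t_1,\dots,t_m$. Extend $p_i,p_j$ to a basis of $\mathbb F_q^3$. This splits the ambient space into nine copies of $W$ and the new summands. Each of $\hat V_i,\hat U_i,\hat V_j,\hat U_j$ is the sum of its intersections with these pieces, and each piece meets at most two of the four spaces nontrivially. So the four spaces are spanned by subsets of a single basis. Only consecutive subsets overlap, because $U_j\cap V_i=0$.

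Pull back bases of the three overlaps as before. The six resulting injections are uniform and independent, except that the two into $a_i$ have images meeting only in $0$, as do the two into $z_j$. Given the injections, the quadruple is uniform subject to the three agreement conditions. It is therefore a three-step walk from a uniform start, conditioned on both middle vertices being generic. That event has probability at least $1-2q^{-2r}\ge1/2$. Bound the middle transition matrix by $rK$, and average over $t_i$ and $t_j$. ∎

An *order system* assigns to every $a\in\Omega$ a linear order $<_a$ on $\Omega$. Given a line, call $I\subseteq[m]$ *reversed* if $z_j<_{a_i}z_i$ for all $i<j$ in $I$.

**Lemma 5.4.** *For every order system, the random line has a reversed set of size at least $m^{1/4}/128$ with probability at least $1/m$.*

*Proof.* Put $b=\lceil(32rm)^{1/3}\rceil\le4m^{3/8}$. We first extract one ordering of $\Omega$ from the order system.

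For nonempty $Y\subseteq\Omega$, call $z\in Y$ *high* for $a$ if
$$K(a,\{z'\in Y:z'>_az\})\le K(a,Y)/b .$$
The points that are high for $a$ have $K(a,\cdot)$-mass at least $K(a,Y)/b$. Summing over $a$ gives total mass at least $|Y|/b$. So some $z\in Y$ is high for a set of names of $K(z,\cdot)$-mass at least $1/b$.

Starting from $Y=\Omega$, repeatedly remove such a point. We can then choose weights $\omega(a,z)\in[0,1]$ with
$$\sum_aK(z,a)\,\omega(a,z)=1/b\qquad\text{for every }z, \tag{3}$$
such that $\omega(a,z)>0$ implies
$$K\big(a,\{z'\text{ removed after }z:\ z'>_az\}\big)\le1/b. \tag{4}$$

Split $\Omega$, in order of removal, into consecutive blocks $B_1,\dots,B_b$ with densities between $1/(2b)$ and $2/b$. Split $[m]$ into $b$ consecutive intervals of length at most $2m/b$, and let $s(i)$ be the number of the interval containing $i$.

Given the line, *mark* each $i$ with $z_i\in B_{s(i)}$ independently with probability $\omega(a_i,z_i)$. By (3), $i$ is marked with probability $\mu_i\ge1/(2b^2)$. Call a marked pair $i<j$ a *conflict* if $s(i)=s(j)$ or $z_j>_{a_i}z_i$. For $i<j$ and any set $Z\subseteq B_{s(j)}$ depending on $(a_i,z_i)$, Lemma 5.3(3) and (3) give
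$$\Pr(i,j\text{ marked},\ z_j\in Z)\le\frac{2r}b\ \mathbb E\big[\mathbf 1_{i\text{ marked}}\,K(a_i,Z)\big]. \tag{5}$$

When $s(j)=s(i)$, take $Z=B_{s(i)}$. By (2), the expectation in (5) is at most $2\mu_i/b+q^{-r}\le3\mu_i/b$. When $s(j)=s>s(i)$, take $Z=\{z'\in B_s:z'>_{a_i}z_i\}$. By (4), the sum of these expectations over all $s>s(i)$ is at most $\mu_i/b$. So the expected number of conflicts with first member $i$ is at most
$$\frac{2m}b\cdot\frac{2r}b\cdot\frac{4\mu_i}b\le\frac{\mu_i}2 .$$

Discard the first member of every conflict. The remaining marked indices have points in different blocks, and form a reversed set. Its expected size is at least $m/(4b^2)\ge m^{1/4}/64$. As its size never exceeds $m$, it reaches $m^{1/4}/128$ with probability at least $m^{-3/4}/128\ge1/m$. ∎

Next we sample many lines. Put $T_0=\lceil24/\gamma\rceil=\lceil576r/g\rceil$ and $T_1=400^2T_0$. Then $T_0\ge576$ and $T_1\le10^8r/g\le m$.

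**Lemma 5.5.** *There is a family $\mathcal L$ of lines with the following properties.*

1. *Each line has distinct points and distinct names. Two lines share at most one point and at most one name. No inner pair of one line is a pair of another.*
2. *For every order system, some line has a reversed set of size at least $m^{1/4}/128$.*
3. *If $Y\subseteq\Omega$ and $|Y|\le T_1$, then at most $|Y|$ lines have three or more points in $Y$. The same holds for names.*
4. *If $|Y|=|Y'|=T$ with $T_0\le T\le T_1$, then fewer than $T^2/8$ lines have an inner pair in $Y\times Y'$.*

*Proof.* Sample $M=n^2/\Lambda^3$ independent lines from Lemma 5.3.

Fix an order system. By Lemma 5.4 and Chernoff's inequality, at least $M/(2m)$ lines have a reversed set of the required size, except with probability $\exp(-M/(8m))$. By Lemma 5.3(2), only the restriction of each $<_a$ to $\{z:(a,z)\in\Gamma\}$ matters. By (1), the number of systems of such restrictions is at most
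$$n^{|\Gamma|}\le\exp(M\ln n/\Lambda)=\exp(o(M/m)).$$
So with probability $1-o(1)$, every order system has at least $M/(2m)$ such lines.

By Lemma 5.3(1), a given sampled line takes part in a violation of property 1 with probability at most $m^2/n+4Mm^4/n^2=o(1/m)$. Delete all lines that do. By Markov's inequality, with probability $1-o(1)$ fewer than $M/(2m)$ are deleted. This gives properties 1 and 2.

A random line has three points in a given $t$-set with probability at most $(tm/n)^3$. For $t\le T_1$ we have $M(tm/n)^3\le1/n$. The same applies to names. So property 3 fails with probability at most $2\sum_{t=1}^{T_1}n^tn^{-t-1}=o(1)$.

A random line has an inner pair in a given $Y\times Y'$ with probability at most $T^2m^2/n^2$, and $MT^2m^2/n^2\le n^{-\gamma}$. So property 4 fails with probability at most
$$\sum_{T=T_0}^{T_1}n^{2T-\gamma T^2/8}\le\sum_{T\ge T_0}n^{-T}=o(1).\qquad ∎$$

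For $a\in\Omega$, let $C_a$ be the set of $z$ such that $(a,z)$ is an inner pair of a line in $\mathcal L$. Let $\mathcal C$ consist of $\Omega$ and all intersections of the sets $C_a$. By Lemma 5.5(1), on every line of $\mathcal L$,
$$z_j\in C_{a_i}\iff j<i. \tag{6}$$

**Lemma 5.6.** $\mathrm{VC}(\mathcal C)<T_1$.

*Proof.* A *crown* of size $T$ consists of names $a^1,\dots,a^T$ and points $z^1,\dots,z^T$, with $z^t\in C_{a^s}$ exactly when $s\ne t$. A shattered set of size $T_1$ gives a crown of that size, so suppose one exists. Call a line *active* if some $(a^s,z^t)$ is one of its inner pairs. By (6), a line contains both the name $a^s$ and the point $z^s$ for at most one $s$.

Suppose an active line contains more than $T/200$ points of the crown. Keep only their indices, and drop the index, if any, whose name is also on the line. This leaves a crown of size at least $T/400$ for which that line is inactive. By Lemma 5.5(1), each active line now contains at most one of its points, and this persists in smaller crowns. The same reduction applies to names. After at most one reduction of each kind, we have a crown of size $T\in[T_0,T_1]$ in which every active line contains at most $T/200$ points and at most $T/200$ names.

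For $x\ge3$, let $L_x$ count the active lines containing at least $x$ points of the crown. Retain each point independently with probability $\min(1,6/x)$. By Chebyshev's inequality, each of these lines keeps at least three points with probability at least $1/2$. Taking expectations in Lemma 5.5(3) gives $L_x\le12T/x$. Hence, if the active line $\ell$ contains $x_\ell$ points and $y_\ell$ names of the crown,
$$\sum_{\ell:\,x_\ell\ge3}x_\ell^2\ \le\sum_{3\le x\le T/200}3xL_x\ \le\ 0.18\,T^2 .$$
The same bound holds for the $y_\ell$.

Each of the $T(T-1)$ pairs $(a^s,z^t)$ with $s\ne t$ is an inner pair of an active line. The line $\ell$ accounts for at most $\max(x_\ell,y_\ell)^2$ of them. So at least $T(T-1)-0.36T^2\ge T^2/2$ pairs come from lines with $x_\ell,y_\ell\le2$. There are therefore at least $T^2/8$ active lines, contradicting Lemma 5.5(4). ∎

*Proof (Theorem 5.2).* It remains to bound $\mathrm{ext}(\mathcal C)$. Let $\mathcal E\supseteq\mathcal C$ be extremal and intersection closed. For each $a$, a shortest path in $\mathcal E$ from $C_a$ to $\Omega$ adds the missing points one at a time. Let $<_a$ list $C_a$ first, and then the other points in the order they are added. Every initial segment of $<_a$ that contains $C_a$ belongs to $\mathcal E$.

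By Lemma 5.5(2), some line has a reversed set $I$ with $|I|\ge m^{1/4}/128$. For $i\in I$, consider $E_i=\{z:z<_{a_i}z_i\}$. By (6) we have $z_i\notin C_{a_i}$, so $E_i$ contains $C_{a_i}$ and belongs to $\mathcal E$. It contains $z_j$ for $j<i$ by (6), and for $j>i$ in $I$ because $I$ is reversed. It omits $z_i$. By Lemma 2.2, $\mathcal E$ shatters $\{z_i:i\in I\}$. ∎

## 6 Applications

We now supply two families of ladders for Theorem 5.2. The first has very small $r$, and the second has bounded $r/g$.

**Theorem 6.1.** *There is $c>0$ such that $\mathrm{ext}(2^{d^3},d)\ge2^{cd}$ for all sufficiently large $d$.*

*Proof.* Let $m=q=2^k$, and number the leaves of a complete binary tree of depth $k$ from left to right. Take the internal nodes as a basis of $W$. Let $U_i$ be spanned by the nodes where the path from the root to leaf $i$ turns left. Let $V_j$ be spanned by the nodes where the path to leaf $j$ turns right. These sets share one node if $i<j$ and none otherwise, so we have a $(2^k,k,1)$-ladder. For large $k$, Theorem 5.2 gives
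$$\mathrm{ext}\big(2^{96k^3},10^8k\big)\ge2^{k/4}/128.$$
Take $k=\lfloor d/10^8\rfloor$. ∎

**Theorem 6.2.** *For every $c>0$ there is a constant $d$ such that, for all sufficiently large $n$,*
$$\mathrm{ext}(n,d)\ge\exp\big((\log\log n)^c\big).$$

We obtain the ladder from the standard constant-round hashing protocol for comparing two integers (see Miltersen et al., 1998). We run the protocol on registers with arbitrary initial contents, following Ben-Or and Cleve (1992), Buhrman et al. (2014) and Cook and Mertz (2020). A similar passage to long messages gives constant rate in the secret disclosure protocols of Applebaum and Arkis (2018).

*Proof.* Fix an integer $\rho>\max(2,2c)$. Implied constants may depend on $\rho$. For a large integer $w$, put $k=w^\rho$, $q=2^k$ and $m=2^{k-1}$. For $i,j\in[m]$, let $\xi_i$ and $\eta_j$ be the $k$-bit expansions of $2i-1$ and $2j-2$. These strings differ. At their first difference, $\xi_i$ has bit $0$ exactly when $i<j$.

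*Finding the first difference.* Let $H$ be a uniformly random map from binary strings of length at most $k$ to the standard basis of $\mathbb F_2^{10\rho w}$. Equal strings have hashes with dot product $1$. Distinct strings have hashes with dot product $0$, except with probability $1/(10\rho w)$.

Divide the $k$ positions into $w$ equal blocks, divide each block into $w$ equal blocks, and so on for $\rho$ levels. A sequence of $l$ standard basis vectors of $\mathbb F_2^w$ specifies a block at level $l$. For $l=1,\dots,\rho$ we compute vectors $u_l,v_l,e_l$ as follows.

- Suppose $e_1,\dots,e_{l-1}$ are standard basis vectors. The sub-blocks of the block they specify have $w+1$ boundaries. Let $u_l=(u_{l,0},\dots,u_{l,w})$ list the hashes of the prefixes of $\xi_i$ ending at these boundaries. Extend this rule multilinearly to arbitrary $e_1,\dots,e_{l-1}$.
- Define $v_l$ in the same way from $\eta_j$.
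- Let $e_l\in\mathbb F_2^w$ have $t$th coordinate $u_{l,t-1}\cdot v_{l,t-1}+u_{l,t}\cdot v_{l,t}$.

Finally, output the bit of $\xi_i$ at the position specified by $e_1,\dots,e_\rho$, again extended multilinearly.

Along the sequence of blocks containing the first difference, at most $\rho w$ pairs of distinct prefixes are compared. If none of these pairs collides under $H$, each $e_l$ selects the correct sub-block and the output is correct. So the error probability is at most $1/10$. Take $J=100k$ independent choices of $H$. By Hoeffding's inequality, more than a fifth of them err on a given $(i,j)$ with probability at most $e^{-2k}<m^{-2}$. We can therefore fix $J$ choices of which at most a fifth err on any pair.

*Passing to permutations.* Fix one of these $H$. The computation has $L=3\rho+1$ steps, with values $y_1,\dots,y_L$. Step $t$ applies a multilinear map $f_t$ to the values of a fixed set $P_t$ of earlier steps, where $f_t$ is a constant if $P_t=\emptyset$. No $f_t$ depends on both $i$ and $j$.

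Let $S$ be the product of the spaces in which $y_1,\dots,y_L$ lie, so $|S|=2^{O(w^2)}$. We call its factors *registers*. Let $F_t$ be the permutation of $S$ that adds to register $t$ the value of $f_t$ on the current registers in $P_t$. Let $G_t$ add $y_t$ to register $t$, and put $G_P=\prod_{s\in P}G_s$. Then
$$G_t=\prod_{P\subseteq P_t}G_PF_tG_P. \tag{7}$$
Indeed, on a state $(x_1,\dots,x_L)$ the right side changes only register $t$. It adds the sum of the values of $f_t$ over all ways of setting each argument $s$ to $x_s$ or $x_s+y_s$. By multilinearity over $\mathbb F_2$, this sum is $y_t$.

Expanding (7) recursively and inserting identity maps, we obtain
$$G_L=\pi_{2\ell}\cdots\pi_2\pi_1 .$$
Here $\ell$ depends only on $\rho$, the odd factors do not depend on $j$, and the even factors do not depend on $i$. The permutation $G_L$ has $|S|$ cycles if the output is $0$, and $|S|/2$ cycles if it is $1$.

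*Passing to subspaces.* On the vertex set $\mathbb Z_{2\ell}\times S$, join $(t-1,x)$ to $(t,\pi_tx)$ for $1\le t\le2\ell$. The edges with $t$ odd form a perfect matching determined by $i$. Those with $t$ even form a perfect matching determined by $j$. The components of their union correspond to the cycles of $G_L$.

Take the disjoint union of these graphs over the $J$ choices of $H$, and let $W$ be the space of $\mathbb F_q$-valued functions on its vertices. Let $U_i$ consist of the functions constant on each edge of the first matching, and $V_j$ of those constant on each edge of the second. Both have dimension $r=\ell J|S|$. Since $\dim(U_i\cap V_j)$ is the number of components,
$$\dim(U_i\cap V_j)\ge0.9J|S|\quad\text{if }i<j,\qquad\dim(U_i\cap V_j)\le0.6J|S|\quad\text{if }i\ge j.$$

A random linear functional on $U_i$ vanishes on a given nonzero subspace with probability at most $1/q<1/m$. So some functional vanishes on none of the nonzero spaces $U_i\cap V_j$. Replacing $U_i$ by its kernel lowers each nonzero intersection dimension by exactly one. Doing this $0.6J|S|$ times for each $i$ leaves an $(m,r,g)$-ladder with $g=0.3J|S|$.

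Now $r/g=10\ell/3$ is independent of $w$. Also $r=2^{O(w^2)}\le m^{1/8}$ for large $w$, because $\rho\ge3$. Theorem 5.2 gives classes of VC dimension bounded by a constant $d$, on $2^{2^{O(w^2)}}$ points, with $\mathrm{ext}(\mathcal C)\ge2^{\Omega(w^\rho)}$. Given $n$, take $w$ to be a small constant multiple of $\sqrt{\log\log n}$, so that there are at most $n$ points. The theorem follows since $\rho/2>c$. ∎

## 7 Conclusion

Helmbold et al. (1990) compressed intersection-closed classes to their VC dimension $d$, and Rubinstein and Rubinstein (2022) proposed embedding them into extremal intersection-closed classes of VC dimension $11d$. We have shown that for $d\ge2$ and height $h$ the best possible bound is exactly $h$. In the $n$-cube, for every sufficiently large fixed $d$, the best bound grows faster than every power of $\log n$ and is at most $e\sqrt{dn}$.

We have not closed the gap between these last two bounds. By Theorem 5.2, ladders with bounded $r/g$, and with $r$ and $\log q$ polylogarithmic in $m$, would raise the lower bound for fixed $d$ to $\exp((\log n)^{\Omega(1)})$. Our lower bounds use that the superclass is intersection closed, and we do not know whether Theorems 6.1 and 6.2 hold for arbitrary extremal superclasses.
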